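\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}

\title{Retention of Old Memories under Retroactive Interference Is Asymptotically Logistic-Gaussian in Dimensions Three and Higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much a single retention test can reveal about the retroactive interference model of forgetting with $n$ independent valences. The retained items of this model are the Pareto records of a random sequence in the $n$-cube. For $n\ge3$ we prove that the whole infinite retention pattern has finite relative entropy with respect to an explicit model without interference. In that model items are forgotten independently, given one stationary Gaussian process in the logarithm of age. The total variation distance between the two patterns of all items older than $T$ tends to zero. For $n=2$ the same two laws are mutually singular. For every $n\ge2$ we also find the exact growth rate of the relative entropy with respect to fully independent forgetting.
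\end{abstract}

\section*{Introduction}

A model of forgetting is usually judged by its retention curve. Very different mechanisms can share one curve, so a good fit says little about why memories are lost. One candidate mechanism is interference from later memories \cite{wixted}. In the retroactive interference model \cite{georgiou,katkov2022}, an item has $n$ independent valences and is erased by any later item that exceeds it in all of them. Katkov \cite{katkov2023} computed the probability that two given items are both retained, proposed these correlations as a test of the model, and outlined the calculation for more items. This raises the question of how much the correlations of all orders can reveal together. We study it for an experiment in which one list is presented and all its items are tested once, at the end. For $n\ge3$, no such experiment, however long the list, can separate the model with vanishing error from an explicit model in which items do not interact.

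Read backwards in time, the retained items are the Pareto records of the list. For $n=1$ the record indicators are independent, by R\'enyi's theorem \cite{renyi}. For $n\ge2$ they are dependent. The variance and the central limit theorem for their sum are known \cite{bai1998,baryshnikov,bai2005,hwang}, as are the location of the record frontier and the number of records broken in one step \cite{fillnaiman,fill}. Chain records, a different notion, have an exact renewal description \cite{gnedin}. Our result describes the joint law of all the Pareto record indicators in total variation, and so gives a counterpart of R\'enyi's theorem for $n\ge3$. The comparison model is a discrete log-Gaussian Cox process \cite{moller}. The proof combines Lindeberg's replacement method \cite{lindeberg}, carried out in Hellinger distance, with linear prediction by the Wiener--Hopf method \cite{krein,hawkes}. Second-order structure controls a divergence in a similar way for permutation mixtures \cite{han}.

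We number items by age, so that item $1$ is the most recent. Valences are continuously distributed and only their ranks matter. We therefore represent item $t$ by a uniform point $X_t\in[0,1]^n$, with small coordinates standing for large valences, and the $X_t$ are independent. Let
\[
R_t=\{x\in[0,1]^n: X_r\not\le x\text{ for all }r\le t\},\qquad I_t=\mathbf 1[X_t\in R_{t-1}],
\]
where $\le$ is the coordinatewise order. A list of length $T$ leaves the \emph{retention pattern} $(I_1,\dots,I_T)$. We write $P$ for the law of the infinite pattern. The function $h(x)=x_1\cdots x_n$ has density $\log^{n-1}(1/w)/(n-1)!$, so
\begin{equation}\label{eq:m}
p_t:=P(I_t=1)=\int(1-h)^{t-1},\qquad m_t:=tp_t=\frac{\log^{n-1}t}{(n-1)!}\Big(1+O\Big(\frac1{\log t}\Big)\Big).
\end{equation}

\section*{Forgetting without interference}

For $\sigma\in\mathbb R$ and $y\in\mathbb R^n$ put
\[
a=2\cosh\frac{\sigma+y_1+\dots+y_n}{2},\qquad b=e^{-(|\sigma|+\|y\|_1)/2},
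\]
and define
\begin{equation}\label{eq:c}
g(\sigma)=\int_{\mathbb R^n}\Big(\frac1{(a-b)^2}-\frac1{a^2}\Big)dy,\qquad c(\sigma)=g(\sigma)-e^{-|\sigma|}.
\end{equation}
Proposition \ref{prop:cov} shows that the Fourier transform $\hat c(\omega)=\int c(\sigma)e^{i\omega\sigma}d\sigma$ is positive for $n\ge2$. Let $Z$ be the centered stationary Gaussian process with covariance $c$, and let $Z_t=Z(\log t)$. Under the law $Q$ we have $I_1=1$, and given $Z$ the other items are retained independently, with probabilities $\pi_t(Z_t)$, where
\[
\pi_t(z)=\big(1+e^{-\theta_t-z/\sqrt{m_t}}\big)^{-1}.
\]
The constant $\theta_t$ is fixed by $E\pi_t(Z_t)=p_t$. Thus $Q$ has exactly the retention curve of $P$, but has no valences and no erasure. Let $P^0$ be the law of independent indicators with means $p_t$. We write $D$ for relative entropy, and use the subscripts ${\le}T$ and ${>}T$ for restriction to the corresponding ages.

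\begin{theorem}\label{thm}
(1) If $n\ge3$, then $D(P\|Q)<\infty$, and $d_{\rm TV}(P_{>T},Q_{>T})\to0$ as $T\to\infty$.

(2) If $n=2$, then $d_{\rm TV}(P_{>T},Q_{>T})=1$ for every $T$.

(3) If $n\ge2$, then
\[
\lim_{T\to\infty}\frac{D(P_{\le T}\|P^0_{\le T})}{\log T}=\frac1{4\pi}\int_{\mathbb R}\big(\hat c-\log(1+\hat c)\big)\,d\omega>0 .
\]
\end{theorem}

By (3), the evidence against independent forgetting grows logarithmically with list length. By (1), for $n\ge3$ the evidence against $Q$ stays bounded, and a test that uses only old items is asymptotically no better than guessing. Also, every property that the pattern has almost surely under $Q$ holds almost surely for Pareto records.

The main step is Proposition \ref{prop:lin}: the best prediction of $I_u$ from the younger items is very nearly linear. We first collect the moment estimates that it needs.

\section*{Fluctuations of the retention probability}

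From now on $n\ge2$ is fixed and $q\ge2$ is arbitrary. Constants $C$ may depend on $n$ and $q$, and sums over ages start at $2$. Let $\F_t=\sigma(X_1,\dots,X_t)$ and
\[
A_t=|R_{t-1}|=P(I_t=1\mid\F_{t-1}),\quad \xi_t=t(A_t-p_t),\quad J_t=I_t-p_t,\quad B_t=I_t-A_t=J_t-\xi_t/t .
\]
The effect on age $u>t$ of an item of age $t$ placed at $w$ is
\[
U_t^w(u)=u\int_{x\ge w}\mathbf 1_{R_{t-1}}(x)(1-h(x))^{u-1-t}dx .
\]
Put $U_t=U_t^{X_t}$, with $U_t(u)=0$ for $u\le t$. Note that $U_t=0$ unless $I_t=1$. Since $E[A_u|\F_t]=\int_{R_t}(1-h)^{u-1-t}$,
\begin{equation}\label{eq:incr}
E[\xi_u|\F_t]-E[\xi_u|\F_{t-1}]=E[U_t(u)|\F_{t-1}]-U_t(u).
\end{equation}
We use Rosenthal's inequality, valid for martingale differences in a Hilbert space \cite{pinelis}:
\[
\Big\|\max_j\Big|\sum_{i\le j}\Delta_i\Big|\Big\|_q\le C\Big\|\sum_iE[|\Delta_i|^2\mid\F_{i-1}]\Big\|_{q/2}^{1/2}+C\Big(\sum_i\|\Delta_i\|_q^q\Big)^{1/q}.
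\]
To \emph{delete} $X_i$ means to replace it by $(1,\dots,1)$. Suppose that for each $i\le t$, deleting $X_i$ changes a variable $F$ by an amount whose $L^q$ norm given $X_i=z$ is at most $\phi(z)$. The $i$th martingale difference of $F$ equals that of this change. Rosenthal's and Minkowski's inequalities therefore give
\begin{equation}\label{eq:del}
\|E[F|\F_t]-EF\|_q\le C\Big(t\int\phi^2\Big)^{1/2}+C\Big(t\int\phi^q\Big)^{1/q}.
\end{equation}

\begin{proposition}\label{prop:mom}
Let $2\le t<u,v$.

(1) $\|\xi_t\|_q\le C\sqrt{m_t}$ and $\|E[\xi_u|\F_t]\|_2^2\le Cm_ut/u$.

(2) Under $P(\,\cdot\mid I_t=1)$ we have $\|U_t(u)\|_q\le C$, and $U_t(u)$ has mean $\frac{tm_u}{um_t}(1+O(1/\log u))$. Under the same law, the conditional expectations of $U_t(u)$ and $U_t(u)U_t(v)$ given $\F_{t-1}$ differ from their means by at most $Cm_t^{-1/2}$ in $L^q$.
\end{proposition}

\begin{proof}
Call $\phi\ge0$ \emph{$u$-local} if $\phi(z)\le C\big(1+\log^+\frac1{uh(z)}\big)^Ce^{-uh(z)/C}$. Such a function is also $t$-local, and its positive powers are $u$-local. The density of $h$, on the cube and on the box $[0,x]$, gives
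\[
u\int\phi\le Cm_u,\qquad u\int_{w\le x}\phi(w)\,dw\le C(1+uh(x)).
\]
On $\{x\ge z\}$ the density of $h$ at $s\ge h(z)$ is at most $\log^{n-1}(s/h(z))$. Hence $z\mapsto u\int_{x\ge z}\phi$ is again $u$-local.

(1) Deleting a point at $z$ changes $\xi_u$ by at most $Cu\int_{x\ge z}e^{-uh/q}$ in $L^q$, by Minkowski's inequality. This is $u$-local, so \eqref{eq:del} gives both bounds.

(2) In the same way, $\|U_t^w(u)\|_q$ is $u$-local in $w$, with or without a deleted point. This gives the moment bound. The mean is $p_t^{-1}u\int h(1-h)^{u-2}$, which has the stated form. Put
\[
F_0=tA_t,\qquad F_1=t\int U_t^w(u)\,dw,\qquad F_2=t\int U_t^w(u)U_t^w(v)\,dw .
\]
Deleting a point at $z$ changes $F_2$, in $L^q$, by at most
\[
Ct\int\phi(w)\;u\int_{x\ge w,\ x\ge z}e^{-uh(x)/2q}\,dx\,dw\le Cu\int_{x\ge z}(1+th)e^{-uh/2q}
\]
plus the same term with $v$ in place of $u$, where $\phi$ is $t$-local. The same bound holds for $F_1$, taking $\phi=1$. So $\|F_j-EF_j\|_q\le C\sqrt{m_t}$ for $j=0,1,2$, by \eqref{eq:del}.

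The two conditional expectations are $F_1/F_0$ and $F_2/F_0$. Under the conditioned law they are bounded in every $L^q$, by Jensen's inequality. That law has density $F_0/m_t$ on $\F_{t-1}$, which is bounded in every $L^q$. The event $F_0<m_t/2$ has probability $O(m_t^{-q})$ for every $q$. Off this event, $|F_j/F_0-EF_j/m_t|\le C(|F_j-EF_j|+|F_0-m_t|)/m_t$.
\end{proof}

Since $J_t=B_t+\xi_t/t$, we obtain for deterministic $f_t$
\begin{equation}\label{eq:lin}
\Big\|\sum f_tJ_t\Big\|_q\le C\Big(\sum f_t^2p_t\Big)^{1/2}+C\Big(\sum|f_t|^qp_t\Big)^{1/q}+C\sum|f_t|\frac{\sqrt{m_t}}t .
\end{equation}

\section*{Correlations between two old memories}

The exact pair probability is given in \cite{katkov2023} as an alternating sum. We need its scaling limit. Write $c_{ut}=c(\log(u/t))$, and similarly $k_{ut}$ for the function $k$ below.

\begin{proposition}\label{prop:cov}
(1) $|c(\sigma)|+|c'(\sigma)|\le Ce^{-|\sigma|/2}$ for $\sigma\ne0$, and for $2\le t<u$
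\[
tu\Cov(I_t,I_u)=m_u\Big(c_{ut}+O\Big(\frac{1+\log(u/t)}{\log u}\Big)\Big).
\]

(2) For $n=2$, $c(\sigma)=|\sigma|/(e^{|\sigma|}-1)$. For all $n\ge2$, $\hat c(\omega)\ge C^{-1}(1+\omega^2)^{-1}$.

(3) There are $\alpha\in(0,1/4)$ and a function $k$ on $[0,\infty)$ with $|k|+|k'|\le Ce^{-\alpha\sigma}$ such that
\[
c(\sigma)=k(\sigma)+\int_0^\infty k(s)c(\sigma-s)\,ds\quad(\sigma\ge0),\qquad k(0)=\frac1{2\pi}\int\log(1+\hat c).
\]
\end{proposition}

\begin{proof}
(1) We have $a\ge2\ge2b$. The integrand in \eqref{eq:c} equals $b(2a-b)a^{-2}(a-b)^{-2}$. It is at most $Cb$ and has bounded logarithmic derivative in $\sigma$, which proves the first claim. By \eqref{eq:incr} and Proposition \ref{prop:mom},
\[
tu\Cov(I_t,I_u)=E\xi_t\xi_u-tE[(1-A_t)U_t(u)]=E\xi_t\xi_u-\frac tum_u+O\Big(\frac{m_u}{\log u}\Big).
\]
For $t<\sqrt u$ the bound $|E\xi_t\xi_u|\le Cm_u$ suffices. Otherwise write $h,h',h_\wedge$ for $h(x),h(x'),h(x\wedge x')$. Then
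\[
E\xi_t\xi_u=tu\iint\big[(1-h-h'+h_\wedge)^{t-1}(1-h')^{u-t}-(1-h)^{t-1}(1-h')^{u-1}\big].
\]
Replacing the integrand by $e^{-th-uh'}(e^{th_\wedge}-1)$ changes it by at most $Ct^{-1}e^{-(th+uh')/C}$, which is negligible. Substitute $x_i=z_ie^{-y_i/2}$, $x_i'=z_ie^{y_i/2}$, $w=\sqrt{tu}\,h(z)$ and $\sigma=\log(u/t)$. The expression becomes
\begin{equation}\label{eq:subst}
\int_{\mathbb R^n}\int_0^\infty w\big(e^{-w(a-b)}-e^{-wa}\big)\frac{(\log u-\sigma/2-\log w-\|y\|_1/2)_+^{n-1}}{(n-1)!}\,dw\,dy .
\end{equation}
The factor before the fraction is at most $bw^2e^{-w}$. So the integral is $m_ug(\sigma)+O(m_u/\log u)$.

(2) We show the dimension as a subscript. For $\sigma>0$ put $\rho=e^{-\sigma}$, $s=e^{-\sum y_i^+}$ and $s'=e^{-\sum y_i^-}$. The integrand in \eqref{eq:c} is
\[
\rho ss'\big[(\rho s+s'-\rho ss')^{-2}-(\rho s+s')^{-2}\big].
\]
In dimension one the two half-lines contribute $\rho^2/(1+\rho)$ and $\rho/(1+\rho)$, so $g_1=e^{-|\sigma|}$. In dimension two the positive quadrant contributes $\rho-\log(1+\rho)$, the negative one $\sigma\rho/(1-\rho)-\log(1+\rho)$, and each of the others $\log(1+\rho)$. This gives $c_2$, whose transform is
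\[
\hat g_2-\hat g_1=\omega^{-2}-\pi^2/\sinh^2(\pi\omega)\ge C^{-1}(1+\omega^2)^{-1}.
\]
In general, expand the integrand as $\sum_{j\ge1}(j+1)b^ja^{-j-2}$. The hyperbolic secant is a characteristic function, so $(2\cosh(s/2))^{-j-2}=\int e^{i\theta s}\mu_j(d\theta)$ with $\mu_j\ge0$. Therefore
\[
\hat g_n(\omega)=\sum_{j\ge1}(j+1)\int\Big(\frac j{j^2/4+\theta^2}\Big)^n\frac j{j^2/4+(\theta+\omega)^2}\,\mu_j(d\theta).
\]
This is convex in $n$. Since $\hat g_2>\hat g_1$, it is increasing in $n$, and $\hat c_n\ge\hat c_2$.

(3) This is the classical factorization \cite{krein}. The function $1+\hat c$ has positive real part in some strip $|\operatorname{Im}\omega|\le\alpha<1/4$. By the Wiener--L\'evy theorem, $\log(1+\hat c)=\hat\psi$ with $\int|\psi|e^{\alpha|\sigma|}<\infty$. As $\hat\psi$ is integrable, $\psi$ is bounded and continuous. Let $\psi_\pm$ be its restrictions to the two half-lines, and let $k=\sum_{j\ge1}(-1)^{j-1}\psi_+^{*j}/j!$. Then $k(0)=\psi(0)$ and $\int|k|e^{\alpha\sigma}<\infty$. Also $(1-\hat k)(1+\hat c)=\exp\hat\psi_-$, so $c-k-k*c$ vanishes for $\sigma>0$. This equation and (1) give the bounds on $k$ and $k'$.
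\end{proof}

Comparing the integral in (3) with its Riemann sum gives
\begin{equation}\label{eq:wh}
c_{ut}=k_{ut}+\sum_{r<u}k_{ur}c_{rt}/r+O(u^{-\alpha})\qquad(t<u).
\end{equation}

\section*{Predicting retention from younger memories}

Write $I_{<u}=(I_1,\dots,I_{u-1})$ and define
\[
\tilde\xi_u=E[\xi_u\mid I_{<u}],\qquad\lambda_u=\sum_{t<u}k_{ut}J_t .
\]
Then $P(I_u=1\mid I_{<u})=p_u+\tilde\xi_u/u$. For large $T$ put $L=\log T$, $m=m_T$ and $\eps=\max(L^{-1},m^{-1/2})$. We write $\kl(p,p')$ for the relative entropy of two Bernoulli laws. It is at most $(p-p')^2/(p'(1-p'))$.

\begin{proposition}\label{prop:lin}
For $n\ge2$,
\[
\sum_{T/2<u\le T}\frac1uE(\tilde\xi_u-\lambda_u)^2\le\eps^2m\,L^{o(1)}.
\]
\end{proposition}

\begin{proof}
Let $K=(\log L)^2$, $t_0=\lfloor Te^{-K}\rfloor$, $W=\{t_0+1,\dots,T\}$ and $\G=\F_{t_0}$. Unless stated otherwise, ages in this proof lie in $W$. We write $O_q(x)$ for a variable of $L^q$ norm at most $CK^Cx$, and $\tilde O(x)$ for a number of at most that size. Thus $m_t=m(1+\tilde O(\eps))$. Fix $\delta>0$ and put $\Lambda=L^\delta$. Exponents of $K$ and $\Lambda$ below do not depend on $q$ or $\delta$.

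\medskip\noindent\emph{Step 1. Separating the hidden part.}
Define operators on $\mathbb R^W$ by
\[
\mathsf Hf(u)=\frac1u\sum_{t<u}f_t,\qquad \mathsf Sf(u)=(1-\mathsf H)^{-1}f(u)=f_u+\sum_{t<u}\frac{f_t}{t+1}.
\]
Let $\xi_u^0=E[\xi_u|\G]$ and $\bar U_t=E[U_t\mid\F_{t-1},I_t=1]$. By \eqref{eq:incr},
\[
\xi_u=\xi_u^0-\sum_{t<u}B_t\bar U_t(u)+\sum_{t<u}I_t(\bar U_t-U_t)(u).
\]
By Proposition \ref{prop:mom}, replacing $\bar U_t(u)$ by $t/u$ in the first sum changes it by a martingale that is $O_2(\eps\sqrt m)$. That sum then equals $\mathsf H(tJ_t)-\mathsf H\xi$. Solving for $\xi$, we get
\begin{equation}\label{eq:rep}
\xi_u=o_u+V_u+O_2(\eps\sqrt m),\qquad V_u=\sum_{t<u}I_t\eta_t(u),
\end{equation}
where $o=\mathsf S(\xi^0-\mathsf H(tJ_t))$ and $\eta_t=\mathsf S(\bar U_t-U_t)$. The term $o_u$ is determined by $\G$ and $I_{<u}$. We call $\eta_t$ the \emph{mark} of item $t$.

Given $\F_{t-1}$ and $I_t=1$, the mark has a centered law $\nu_t$ that depends only on $R_{t-1}$. Let $\Sigma_t$ be its covariance given only $I_t=1$. Under $P(\,\cdot\mid I_t=1)$, Proposition \ref{prop:mom} gives $\eta_t(u)=O_q(1)$, and the entries of $\Cov\nu_t-\Sigma_t$ are $O_q(m^{-1/2})$. For vectors and matrices put
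\[
|y|=\Big(\sum y_u^2/u\Big)^{1/2}+\Big(\sum y_u^4/u\Big)^{1/4},\qquad|M|=\Big(\sum M(u,v)^2/uv\Big)^{1/2}.
\]
Call $t$ \emph{good} if $\int|y|^6d\nu_t\le\Lambda^6$ and $|\Cov\nu_t-\Sigma_t|\le\Lambda m^{-1/2}$. Given $I_t=1$, the probability that $t$ is not good decays faster than any power of $L$.

\medskip\noindent\emph{Step 2. Auxiliary processes.}
Choose a smooth odd $\chi$ with $0\le\chi'\le1$, $|\chi|\le1/2$, bounded $\chi''$, and $\chi(z)=z$ for $|z|\le1/4$. For $0\le j\le\infty$ define a law $P^{(j)}$ as follows. Draw $X_1,\dots,X_{t_0}$ as usual, and draw independent Gaussian vectors $\gamma_t\sim N(0,\Sigma_t)$. For successive $u\in W$, let $I_u=1$ with probability
\[
A'_u=p_u\big(1+\chi(\zeta_u/m_u)\big),\qquad\zeta_u=o_u+\sum_{t<u}I_t\eta'_t(u).
\]
If $I_u=0$, put $R_u=R_{u-1}$. If $I_u=1$, draw $X_u$ uniformly from $R_{u-1}$ and compute $R_u$ and $\eta_u$ as before. Put $\eta'_u=\eta_u$ if $u$ is good and is among the first $j$ retained ages in $W$. Otherwise put $\eta'_u=\gamma_u$.

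Adjoin the independent $\gamma_t$ to $P$. Then $P$ and $P^{(\infty)}$ differ only in using $A_u$ or $A'_u$. Under $P$ the ages that are not good contribute negligibly to $\zeta_u$, so $\zeta_u-\xi_u=O_2(\eps\sqrt m)$ by \eqref{eq:rep}. Moreover
\[
u|A'_u-A_u|\le|\zeta_u-\xi_u|+|\xi_u|\mathbf 1[|\xi_u|>m_u/4].
\]
The chain rule gives $D(P\|P^{(\infty)})=\sum_uE\kl(A_u,A'_u)=\tilde O(\eps^2)$.

Let $d_H$ be the Hellinger distance, that is, the $L^2$ distance between square roots of densities. We apply it to the laws of $(X_1,\dots,X_{t_0},(I_u)_{u\in W})$. Since $d_H^2\le D$, we have $d_H(P,P^{(\infty)})=\tilde O(\eps)$.

\medskip\noindent\emph{Step 3. Replacing one mark.}
We claim that
\begin{equation}\label{eq:swap}
d_H(P^{(j)},P^{(j-1)})\le C\Lambda^3m^{-3/2}.
\end{equation}
The two processes agree until the $j$th retained age $t$ is reached. Condition on the history up to the event $I_t=1$, and on $(\gamma_u)_{u>t}$. If $t$ does not exist or is not good, the remaining indicators have the same law. Otherwise let $\mathsf P_y$ be their law when $\eta'_t=y$. We must compare the mixtures $\mathsf P_\nu$ and $\mathsf P_{\nu'}$, where $\nu=\nu_t$ and $\nu'=N(0,\Sigma_t)$. Both $\nu$ and $\nu'$ are centered, with sixth moments at most $\Lambda^6$.

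In both laws, replace $y$ by $0$ when $|y|>\sqrt m$. This moves each mixture by at most $\Lambda^6m^{-3}$ in total variation, hence by $C\Lambda^3m^{-3/2}$ in $d_H$. Afterwards the means differ by at most $C\Lambda^3/m$, and the second moments by at most $C\Lambda^3m^{-1/2}$.

Let $|y|,|y+d|\le\sqrt m$. With $A'_u$ and $\zeta_u$ computed from the mark $y$,
\[
\frac{\mathsf P_{y+d}}{\mathsf P_y}=\prod_{u>t}(1+M_u),\qquad M_u=\Delta_u\frac{I_u-A'_u}{A'_u(1-A'_u)},
\]
where $\Delta_u$ is the change in $A'_u$. We have $|\Delta_u|\le|d_u|/u$ and $\Delta_u=\chi'(\zeta_u/m_u)d_u/u+O(d_u^2/um)$. Put
\[
\beta_u=\chi'(\zeta_u/m_u)\frac{I_u-A'_u}{uA'_u(1-A'_u)} .
\]
Under $\mathsf P_y$, the variables $\beta_u$, $M_u$ and $M_u-d_u\beta_u$ are martingale differences. Their conditional variances are at most $C/um$, $Cd_u^2/um$ and $Cd_u^4/um^3$. By induction on $i$, the sum $\sum_{u_1<\dots<u_i}M_{u_1}\cdots M_{u_i}$ has second moment at most $(C|d|^2/m)^i/i!$. Expanding the product, we find
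\[
\Big\|\frac{\mathsf P_{y+d}}{\mathsf P_y}-1-\sum_ud_u\beta_u-\sum_{u<v}d_ud_v\beta_u\beta_v\Big\|_{L^2(\mathsf P_y)}\le C(1+|d|)^3m^{-3/2}.
\]
Integrate in $y+d$ against $\nu-\nu'$. A linear form in $\beta$ with coefficients $f$ has norm at most $C|f|m^{-1/2}$. An off-diagonal quadratic form with matrix $M$ has norm at most $C|M|m^{-1}$. The bounds on the moments therefore give
\[
\|(\mathsf P_\nu-\mathsf P_{\nu'})/\mathsf P_y\|_{L^2(\mathsf P_y)}\le C(\Lambda^3+|y|^3)m^{-3/2}.
\]
Summing over patterns and using convexity of $1/x$,
\[
d_H(\mathsf P_\nu,\mathsf P_{\nu'})^2\le\sum\frac{(\mathsf P_\nu-\mathsf P_{\nu'})^2}{\mathsf P_\nu}\le\int\sum\frac{(\mathsf P_\nu-\mathsf P_{\nu'})^2}{\mathsf P_y}\,\nu(dy)\le C\Lambda^6m^{-3}.
\]
Averaging over the conditioning proves \eqref{eq:swap}.

Since $A'_u\le3p_u/2$, more than $10Km$ ages of $W$ are retained with probability at most $e^{-m}$. Adding \eqref{eq:swap} over $j\le\lceil10Km\rceil$ and writing $P^*=P^{(0)}$, we obtain
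\begin{equation}\label{eq:hell}
d_H(P,P^*)=\tilde O(\Lambda^3\eps).
\end{equation}

\medskip\noindent\emph{Step 4. Prediction with Gaussian marks.}
In this step we work under $P^*$, with $V_u=\sum_{t<u}I_t\gamma_t(u)$ and $\zeta=o+V$. Write $A'_u=p_u+(\zeta_u+\rho_u)/u$, so that $|\rho_u|\le(|\zeta_u|-m/8)_+$. The definition of $o$ gives
\[
\zeta=\zeta'-\mathsf H\rho,\qquad\zeta'=\xi^0-\mathsf H\big(t(I_t-A'_t)\big)+(1-\mathsf H)V .
\]
By Rosenthal's inequality, $\zeta'_u=O_q(\sqrt m)$. Since $|\rho|\le(|\zeta'|-m/8)_++\mathsf H|\rho|$, we get $|\rho|\le\mathsf S(|\zeta'|-m/8)_+$. Hence $\rho_u=O_q(1)$ and $\zeta_u=O_q(\sqrt m)$.

Fix $u$, and let a bar denote expectation given $\G$ and $I_{<u}$. For $t<r<u$, the derivative of the log-likelihood of $I_{<u}$ with respect to $\gamma_t(r)$ is $I_t\beta_r$. Gaussian integration by parts gives, for $v\le u$,
\[
\bar V_v=\overline{\sum_{r<u}\Big(\sum_tI_t\Sigma_t(v,r)\Big)\beta_r}.
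\]
The inner sum involves only $t<r$. It equals $mG(v,r)+O_q(\sqrt m)$, where $G=m^{-1}\sum_tp_t\Sigma_t$ is positive semidefinite with entries $\tilde O(1)$. Also $\beta_r$ is $I_r-A'_r$ times a predictable factor $m^{-1}(1+O_q(\eps))$. So the sum under the bar differs from $\sum_{r<u}G(v,r)(I_r-A'_r)$ by a martingale that is $O_2(\eps\sqrt m)$. Put $Y_r=J_r-o_r/r$. Then $I_r-A'_r=Y_r-(V_r+\rho_r)/r$, and
\begin{equation}\label{eq:normal}
\bar V_v+\sum_{r<u}G(v,r)\bar V_r/r=\sum_{r<u}G(v,r)Y_r+O_2(\eps\sqrt m)\qquad(v\le u).
\end{equation}
Since $G$ is positive semidefinite, the system $f_v+\sum_{r<u}G(v,r)f_r/r=G(v,u)$, $v<u$, has a solution with $\sum f_v^2/v=\tilde O(1)$. The system then shows that $f_v=\tilde O(1)$. Multiply \eqref{eq:normal} by $f_v/v$, sum over $v<u$, and subtract the result from the equation for $v=u$. This gives $\bar V_u=\sum_{r<u}f_rY_r+O_2(\eps\sqrt m)$, and therefore
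\begin{equation}\label{eq:star}
E^*[uJ_u\mid\G,I_{<u}]=\ell_u+O_2(\eps\sqrt m),\qquad\ell_u=o_u+\sum_{r<u}f_rY_r .
\end{equation}

\medskip\noindent\emph{Step 5. Return to the original process.}
Let $\xi'_u=E[\xi_u\mid\G,I_{<u}]$. Under $P$, both $\xi'_u$ and $\ell_u$ are $O_q(\sqrt m)$, by Proposition \ref{prop:mom} and \eqref{eq:lin}. Define
\[
d_u=(\xi'_u-\ell_u)\mathbf 1[|\xi'_u-\ell_u|\le\Lambda\sqrt m],\quad \mathcal M=\frac1m\sum_ud_u\Big(J_u-\frac{\ell_u}u\Big),\quad\mathcal V=\frac1m\sum_u\frac{d_u^2}u .
\]
These are functions of the variables to which \eqref{eq:hell} applies, and $\mathcal V\le CK\Lambda^2$. Put $x=E\mathcal V+\eps^2$. Then
\[
E^*\mathcal V\le2E\mathcal V+2\|\mathcal V\|_\infty d_H(P,P^*)^2\le\Lambda^Cx .
\]
Under either law, $\mathcal M$ is a martingale with second moment at most $\Lambda^Cx$, plus a drift. Under $P$ the drift is $\mathcal V$. Under $P^*$, by \eqref{eq:star} and the Cauchy--Schwarz inequality, its absolute value is at most $(\mathcal V\mathcal E)^{1/2}$, where $E^*\mathcal E=\tilde O(\eps^2)$. Hence
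\[
E\mathcal M=E\mathcal V,\qquad|E^*\mathcal M|\le\Lambda^C\eps\sqrt x,\qquad E\mathcal M^2+E^*\mathcal M^2\le\Lambda^Cx .
\]
Now $|E\mathcal M-E^*\mathcal M|\le d_H(P,P^*)\big((E\mathcal M^2)^{1/2}+(E^*\mathcal M^2)^{1/2}\big)$. It follows that $x\le\Lambda^C\eps\sqrt x$. The truncation in $d_u$ is negligible under $P$, so
\begin{equation}\label{eq:near}
\sum_uE(\xi'_u-\ell_u)^2/u\le\Lambda^C\eps^2m .
\end{equation}

\medskip\noindent\emph{Step 6. Identifying the linear predictor.}
Let $u>T/2$. Let $\Pi$ be the orthogonal projection in $L^2(P)$ onto the span of $L^2(\G)$ and the $J_t$ with $t<u$. This space contains $\ell_u$ and $\lambda_u$. With $e=\xi_u-\lambda_u$ we therefore have
\begin{equation}\label{eq:proj}
\|\xi'_u-\lambda_u\|_2\le\|\xi'_u-\ell_u\|_2+\|\Pi e\|_2 .
\end{equation}
Proposition \ref{prop:mom}(1), together with \eqref{eq:lin} for the ages up to $t_0$, gives $\|E[e|\G]\|_2\le C\sqrt m\exp(-\alpha K)$. This decays faster than any power of $L$. Proposition \ref{prop:cov}(1) and \eqref{eq:wh} give $E[eJ_t]=\tilde O(\eps m/t)$ for $t\in W$ with $t<u$.

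Since $tY_t=\mathsf S(tJ_t-\xi^0_t)$, the range of $\Pi$ is the orthogonal sum of $L^2(\G)$ and the span of the $Y_t$ with $t<u$. Moreover $E[eY_t]=\tilde O(\eps m/t)$. By \eqref{eq:rep}, $Y_t=B_t+(V_t+O_2(\eps\sqrt m))/t$. The marks are centered, so every $V_v$ is orthogonal to every $B_t$. For any $f$ with $\sum_{t<u}f_t^2/t=1$ it follows that
\[
\Big\|\sum f_tY_t\Big\|_2\ge\Big\|\sum f_tB_t\Big\|_2-\tilde O(\eps\sqrt m)\ge\frac{\sqrt m}2,\qquad E\Big[e\sum f_tY_t\Big]=\tilde O(\eps m).
\]
Hence $\|\Pi e\|_2=\tilde O(\eps\sqrt m)$. Finally, $\|\tilde\xi_u-\lambda_u\|_2\le\|\xi'_u-\lambda_u\|_2$ by Jensen's inequality. As $\delta$ is arbitrary, \eqref{eq:near} and \eqref{eq:proj} complete the proof.
\end{proof}

\section*{Information in a retention pattern}

\subsection*{Independent forgetting}

\begin{proof}[Proof of Theorem \ref{thm}(3)]
We have $\kl(p_u(1+z),p_u)=p_uz^2/2+O(p_u|z|^3+p_u^2z^2)$. By Proposition \ref{prop:mom}, age $u$ therefore contributes $E\tilde\xi_u^2/(2um_u)+o(1/u)$ to the relative entropy. By Proposition \ref{prop:cov},
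\[
\frac{E\lambda_u^2}{m_u}\to\int_0^\infty k^2+\int_0^\infty\!\!\int_0^\infty k(\sigma)k(s)c(\sigma-s)\,ds\,d\sigma=\int_0^\infty kc=c(0)-k(0).
\]
By Proposition \ref{prop:lin}, the ages in $(T/2,T]$ contribute $\frac12(c(0)-k(0))\log2+o(1)$. Sum over dyadic blocks, and use $c(0)=\frac1{2\pi}\int\hat c$ and the formula for $k(0)$.
\end{proof}

\subsection*{The Gaussian model}

\begin{proof}[Proof of Theorem \ref{thm}(1)]
Here $n\ge3$, so $\sqrt m\ge L/C$ and $\eps\le C/L$. We show that on patterns drawn from $P$, the prediction made by $Q$ is also close to $p_u+\lambda_u/u$.

\medskip\noindent\emph{Step 1. The posterior mean.}
Taylor's formula gives, uniformly in $t\ge2$ and $z$,
\[
\pi_t(z)=p_t\Big(1+z/\sqrt{m_t}+O\big((1+z^2)e^{|z|/\sqrt{m_t}}/m_t\big)\Big).
\]
Fix $u\in(T/2,T]$ and a pattern $I_{<u}$. For $t\le u$, let $z_t$ and $\bar\pi_t$ be the means of $Z_t$ and $\pi_t(Z_t)$ under $Q(\,\cdot\mid I_{<u})$. The likelihood is log-concave in $Z$. Multiplying a Gaussian law by a log-concave function does not increase the variance of a linear functional \cite{brascamp}. Applied to all exponential tilts, this shows that $e^{\theta(Z_t-z_t)}$ has posterior mean at most $e^{\theta^2c(0)/2}$. Hence
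\begin{equation}\label{eq:post}
\bar\pi_t=p_t+\frac{\sqrt{m_t}}t(z_t+\rho_t),\qquad|\rho_t|\le C(1+z_t^2)e^{|z_t|/\sqrt{m_t}}/\sqrt{m_t}.
\end{equation}
Gaussian integration by parts gives, for $v\le u$,
\begin{equation}\label{eq:ibp}
z_v=\sum_{t<u}c_{vt}s_t,\qquad s_t=\frac{I_t-\bar\pi_t}{\sqrt{m_t}}=\frac{J_t}{\sqrt{m_t}}-\frac{z_t+\rho_t}t .
\end{equation}

\medskip\noindent\emph{Step 2. A rough bound.}
Put
\[
N^2=\sum_{v,t<u}c_{vt}s_vs_t=\sum_{t<u}s_tz_t,\qquad\Xi_u^2=\sum_{v,t<u}\frac{c_{vt}J_vJ_t}{\sqrt{m_vm_t}} .
\]
The Cauchy--Schwarz inequality gives $|z_v|\le CN$ and $\sum J_tz_t/\sqrt{m_t}\le N\Xi_u$. The posterior mean of $\pi_t(Z_t-z_t)$ is $p_t+O(1/t)$. As $\pi_t$ is increasing, this implies $(p_t-\bar\pi_t)z_t\le C|z_t|/t$. Therefore
\[
N\le\Xi_u+C\sum_{t<u}\frac1{t\sqrt{m_t}}\le\Xi_u+C\log L .
\]
The quantity $\Xi_u$ is the norm of $\sum_{t<u}J_tZ_t/\sqrt{m_t}$ in the Hilbert space spanned by $Z$. Under $P$, split $J_t=B_t+\xi_t/t$. Rosenthal's inequality bounds the first part. By Schur's test, the second has squared norm at most $C\sum\xi_t^2/(tm_t)$. Thus $\|\max_{u\le T}\Xi_u\|_q\le C\sqrt L$. Let $\Omega_u=\{\Xi_u\le L^{2/3}\}$. The $P$-probability that some $\Omega_u$ fails decays faster than any power of $L$.

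\medskip\noindent\emph{Step 3. The sharp bound.}
In this step we work on $\Omega_u$, and $L^q$ norms refer to $P$. We have $|z_t|\le CL^{2/3}$. So $|\rho_t|\le\exp(CL^{2/3})$ for all $t\le u$, and
\[
|\rho_t|\le C(1+z_t^2)/\sqrt m\le C+CL^{-1/3}|z_t|\qquad(t\ge\sqrt T).
\]
Let $\mathsf Cf(v)=\sum_{t<u}c_{vt}f_t/t$ and $F_v=\sum_{t<u}c_{vt}J_t/\sqrt{m_t}$. Then \eqref{eq:ibp} reads $z+\mathsf Cz=F-\mathsf C\rho$, and $\|F_v\|_q\le C$ by \eqref{eq:lin}. The operator $\mathsf C$ is positive semidefinite on $\ell^2$ with weights $1/t$. By Schur's test, multiplying its kernel by $(v/t)^{\alpha'}$ changes it by at most $1/2$ in norm, if $\alpha'\in(0,\alpha/2)$ is small enough. With $\|f\|_*^2=\sum_{t<u}(t/u)^{2\alpha'}f_t^2/t$ we obtain
\[
\|z\|_*\le2\|F\|_*+C\|\rho\|_*\le2\|F\|_*+C+CL^{-1/3}\|z\|_* .
\]
So $\|z\|_*$ is bounded in every $L^q$, and by \eqref{eq:ibp} so is $z_u$. Consequently $\rho_u$ and $\sum_{t<u}|k_{ut}\rho_t|/t$ are at most $Cm^{-1/2}$ in $L^2$.

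By \eqref{eq:ibp} and \eqref{eq:wh}, $z_u-\sum_{v<u}k_{uv}z_v/v=\sum_{t<u}(k_{ut}+O(u^{-\alpha}))s_t$. That is,
\[
z_u=\sum_{t<u}\frac{k_{ut}J_t}{\sqrt{m_t}}-\sum_{t<u}\frac{k_{ut}\rho_t}t+O\Big(u^{-\alpha}\sum_{t<u}|s_t|\Big).
\]
The last term is negligible, since $\|\sum|s_t|\|_2\le\exp(CL^{2/3})$. We also have $|\sqrt{m_u}-\sqrt{m_t}|\le C\sqrt m(1+\log(u/t))/L$. Now \eqref{eq:lin} and \eqref{eq:post} give
\begin{equation}\label{eq:qpred}
\big\|\big(u(\bar\pi_u-p_u)-\lambda_u\big)\mathbf 1_{\Omega_u}\big\|_2\le C\sqrt m/L .
\end{equation}

\medskip\noindent\emph{Step 4. Summation.}
Age $u$ contributes $E\kl(p_u+\tilde\xi_u/u,\bar\pi_u)$ to $D(P\|Q)$. On $\Omega_u$ we have $\bar\pi_u=p_u(1+o(1))$. By Proposition \ref{prop:lin} and \eqref{eq:qpred}, the events $\Omega_u$ with $T/2<u\le T$ contribute at most $L^{-2+o(1)}$ in total.

Relative entropy is at most cross entropy, and $\Omega_u$ depends only on $I_{<u}$. So the complements contribute at most
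\[
E\big[-\log Q(I_1,\dots,I_T);\ \text{some }\Omega_u\text{ fails}\big].
\]
By Jensen's inequality, $-\log Q(I_1,\dots,I_T)\le CL\sum_{t\le T}I_t+C\sum_{t\le T}p_t$, which has $L^2$ norm at most $L^C$. This contribution is therefore $O(L^{-2})$. Taking $T=2^j$, we find $D(P\|Q)\le C+\sum_jj^{-2+o(1)}<\infty$.

By Proposition \ref{prop:cov}(2), $\int(1+\omega^2)^{-1}\log\hat c\,d\omega>-\infty$. Under this condition $Z(s)$ is a one-sided moving average of white noise \cite{dym}, and by symmetry we may take the noise on $[s,\infty)$. Generate $I_t$ from $Z_t$ with independent uniform variables. Kolmogorov's zero-one law shows that the tail $\sigma$-field of the pattern is trivial under $Q$. By reverse martingale convergence, $dP_{>T}/dQ_{>T}\to1$ in $L^1(Q)$.
\end{proof}

\section*{Three memories in dimension two}

For $n=2$ we have $\eps^2\asymp1/L$, which just fails to be summable over dyadic blocks. Correlations of three items show that this failure is real.

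\begin{proof}[Proof of Theorem \ref{thm}(2)]
Fix a small $\delta>0$, and consider ages $T<t_1<t_2<t_3\le(1+\delta)T$. Under $Q$, we may replace $\pi_t(Z_t)$ by $p_t\exp(Z_t/\sqrt{m_t}-c(0)/2m_t)$, with an error $O(p_t^2)$ in $L^q$. Since $c(0)=1$, this gives
\begin{equation}\label{eq:q3}
t_1t_2t_3E^Q[J_{t_1}J_{t_2}J_{t_3}]=L\big(c_{t_1t_2}c_{t_1t_3}+c_{t_1t_2}c_{t_2t_3}+c_{t_1t_3}c_{t_2t_3}+o(1)\big)=L\big(3+O(\delta)+o(1)\big).
\end{equation}

\medskip\noindent\emph{Step 1. The limit under $P$ exists.}
For $S\subset\{1,2,3\}$ put
\[
\mu_S=\exp\Big(-\Big|\bigcup_{i\in S}[0,x_i]\times[0,t_i]\Big|\Big)\prod_{i<l\text{ in }S}\mathbf 1[x_i\not\le x_l].
\]
Condition on $X_{t_i}=x_i$ and replace powers by exponentials, as in Proposition \ref{prop:cov}. Then $E[J_{t_1}J_{t_2}J_{t_3}]=\int\Psi+O(L^CT^{-4})$. For any labelling $\{i,j,l\}=\{1,2,3\}$, the integrand is
\[
\Psi=(\mu_{123}-\mu_i\mu_{jl})-(\mu_{ij}-\mu_i\mu_j)\mu_l-(\mu_{il}-\mu_i\mu_l)\mu_j .
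\]
Let $w_i=Th(x_i)$, $d_{il}=\|\log x_i-\log x_l\|_1$ and $d=\max d_{il}$. The formula shows that
\[
|\Psi|\le Ce^{-w_{\max}}\sum_{l\ne i}\big(Th(x_i\wedge x_l)+\mathbf 1[x_i,x_l\text{ are comparable}]\big).
\]
The first summand equals $\sqrt{w_iw_l}\,e^{-d_{il}/2}$. The second is at most $\sqrt{w_{\max}/w_{\min}}\,e^{-d_{il}/2}$. Choose $i$ so that both of its distances are at least $d/2$. Then
\[
w_1w_2w_3|\Psi|\le Cw_1^{1/2}e^{-w_1/2}e^{-d/4}.
\]
With $y_l=\log x_l-\log x_1$ we have $T^3dx_1dx_2dx_3=w_1w_2w_3\,(dw_1/w_1)\,dy_2\,dy_3\,d\theta$, where $\theta$ is the logarithm of the first coordinate of $x_1$. The integrand does not depend on $\theta$, whose range has length $L+O(|\log w_1|+d)$. Hence
\[
T^3E[J_{t_1}J_{t_2}J_{t_3}]=L\,\tau(t_1/T,t_2/T,t_3/T)+O(1).
\]
By dominated convergence, $\tau$ extends continuously to $(1,1,1)$.

\medskip\noindent\emph{Step 2. Its value at $(1,1,1)$.}
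Let $R$ be the set of points lying above no point of a Poisson sample of intensity $T$ in the square. Put
\[
\mathsf A=|R|,\qquad\mathsf B=\int_Rh,\qquad\mathsf D=\int_Rh^2+\iint_{R^2}h(x\wedge x').
\]
When all $t_i$ equal $T$, expanding the product of indicators in $\mu_S$ gives
\[
\int\Psi=\kappa_3(\mathsf A)-3\Cov(\mathsf A,\mathsf B)+E\mathsf D,
\]
where $\kappa_3$ is the third cumulant. The same expansion with indicators of incomparability gives the third factorial cumulant of the number of minimal points of the sample. It equals
\[
T^3\big(\kappa_3(\mathsf A)-6\Cov(\mathsf A,\mathsf B)+3E\mathsf D\big).
\]
By R\'enyi's theorem, this number has factorial moment generating function $\prod_{i\le N}(1+z/i)$ given the sample size $N$. Its Poisson average is $T^z(1+o(1))/\Gamma(1+z)$, uniformly for small complex $z$. So the factorial cumulant is bounded, and
\[
\int\Psi=3\Cov(\mathsf A,\mathsf B)-2E\mathsf D+O(T^{-3}).
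\]
Use the substitution leading to \eqref{eq:subst}, with $\sigma=0$. We have $\int b(a-b)^{-3}dy=3/2$, because the quadrants contribute $1/4,1/4,1/2,1/2$. Since $g(0)=2$,
\[
\frac{T^3E\mathsf D}L\to2+\int\frac{2b\,dy}{(a-b)^3}=5,\qquad\frac{T^3\Cov(\mathsf A,\mathsf B)}L\to\int\Big(\frac a{(a-b)^3}-\frac1{a^2}\Big)dy=\frac72 .
\]
Thus $\tau(1,1,1)=1/2$, whereas \eqref{eq:q3} has the constant $3$.

\medskip\noindent\emph{Step 3. A consistent test.}
Let $N_j$ be the sum of $J_t$ over $e^j<t\le(1+\delta)e^j$. The laws $P$ and $Q$ have the same marginals and, to leading order, the same covariances. So terms with a repeated age contribute $o(j)$ to $E^QN_j^3-EN_j^3$. For small $\delta$ and large $j$ we conclude that
\[
E^QN_j^3-EN_j^3\ge\delta^3j .
\]
Under both laws $\|N_j\|_q\le C\sqrt j$. We claim that under both laws
\begin{equation}\label{eq:decay}
|\Cov(N_i^3,N_j^3)|\le C(ij)^{3/2}e^{-(j-i)/2}\qquad(i<j).
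\end{equation}
Under $P$, delete a point at $z$ of age at most $t=\lfloor(1+\delta)e^i\rfloor$. Then $N_j$ increases by the number of points of block $j$ that lie above $z$ and are retained after the deletion. The $L^q$ norm of the compensator of this count is $e^j$-local in $z$. By Rosenthal's inequality, so is the norm of the count. The change in $N_j^3$ is thus at most $j$ times an $e^j$-local function in $L^2$. Now \eqref{eq:del} gives $\|E[N_j^3|\F_t]-EN_j^3\|_2^2\le Cj^3e^{i-j}$, and \eqref{eq:decay} follows.

Under $Q$, put $\Phi_j=E^Q[N_j^3|Z]$. For $t$ in block $j$ we have $\|\partial\Phi_j/\partial Z_t\|_2\le Cj^{3/2}/t$. The Gaussian covariance identity bounds $|\Cov(\Phi_i,\Phi_j)|$ by
\[
\sum_{t,u}|c_{ut}|\,\|\partial\Phi_i/\partial Z_t\|_2\,\|\partial\Phi_j/\partial Z_u\|_2 .
\]
The blocks are independent given $Z$, so this proves \eqref{eq:decay}.

For any fixed $j_0$, the statistic $\sum_{j_0\le j\le j_1}N_j^3/j^2$ therefore has variance $O(\log j_1)$ under both laws. Its two means differ by at least $\delta^3\log j_1-O(1)$. By Chebyshev's inequality it separates the laws, with both error probabilities tending to zero as $j_1\to\infty$. It uses only ages above $e^{j_0}$.
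\end{proof}

Theorem \ref{thm}(1) concerns one final test of one list, and it extends at once to any fixed number of independent lists. It does not cover experiments with a growing number of lists, or experiments that test the same items again or present them in another order. For $n\ge3$, ruling out the Gaussian model with vanishing error requires such additional data.

\begin{thebibliography}{99}

\bibitem{wixted}
John T. Wixted.
\newblock The psychology and neuroscience of forgetting.
\newblock {\em Annual Review of Psychology}, 55:235--269, 2004.

\bibitem{georgiou}
Antonios Georgiou, Mikhail Katkov, and Misha Tsodyks.
\newblock Retroactive interference model of forgetting.
\newblock {\em The Journal of Mathematical Neuroscience}, 11(1):1--15, 2021.

\bibitem{katkov2022}
Mikhail Katkov, Michelangelo Naim, Antonios Georgiou, and Misha Tsodyks.
\newblock Mathematical models of human memory.
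\newblock {\em Journal of Mathematical Physics}, 63(7):073303, 2022.

\bibitem{katkov2023}
Mikhail Katkov.
\newblock Notes on retroactive interference model of forgetting.
\newblock arXiv:2312.16086, 2023.

\bibitem{renyi}
Alfr\'ed R\'enyi.
\newblock Th\'eorie des \'el\'ements saillants d'une suite d'observations.
\newblock {\em Ann. Fac. Sci. Univ. Clermont-Ferrand}, 8:7--13, 1962.

\bibitem{bai1998}
Zhi-Dong Bai, Chern-Ching Chao, Hsien-Kuei Hwang, and Wen-Qi Liang.
\newblock On the variance of the number of maxima in random vectors and its applications.
\newblock {\em Annals of Applied Probability}, 8(3):886--895, 1998.

\bibitem{baryshnikov}
Yuliy Baryshnikov.
\newblock Supporting-points processes and some of their applications.
\newblock {\em Probability Theory and Related Fields}, 117:163--182, 2000.

\bibitem{bai2005}
Zhi-Dong Bai, Luc Devroye, Hsien-Kuei Hwang, and Tsung-Hsi Tsai.
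\newblock Maxima in hypercubes.
\newblock {\em Random Structures and Algorithms}, 27(3):290--309, 2005.

\bibitem{hwang}
Hsien-Kuei Hwang and Tsung-Hsi Tsai.
\newblock Multivariate records based on dominance.
\newblock {\em Electronic Journal of Probability}, 15:1863--1892, 2010.

\bibitem{fillnaiman}
James Allen Fill and Daniel Q. Naiman.
\newblock The Pareto record frontier.
\newblock {\em Electronic Journal of Probability}, 25(92):1--24, 2020.

\bibitem{fill}
James Allen Fill.
\newblock Breaking multivariate records.
\newblock {\em Electronic Journal of Probability}, 28(78):1--27, 2023.

\bibitem{gnedin}
Alexander V. Gnedin.
\newblock The chain records.
\newblock {\em Electronic Journal of Probability}, 12:767--786, 2007.

\bibitem{moller}
Jesper M{\o}ller, Anne Randi Syversveen, and Rasmus Plenge Waagepetersen.
\newblock Log Gaussian Cox processes.
\newblock {\em Scandinavian Journal of Statistics}, 25:451--482, 1998.

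\bibitem{lindeberg}
Jarl W. Lindeberg.
\newblock Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung.
\newblock {\em Mathematische Zeitschrift}, 15:211--225, 1922.

\bibitem{krein}
Mark G. Krein.
\newblock Integral equations on a half-line with kernel depending upon the difference of the arguments.
\newblock {\em American Mathematical Society Translations (2)}, 22:163--288, 1962.

\bibitem{hawkes}
Alan G. Hawkes.
\newblock Spectra of some self-exciting and mutually exciting point processes.
\newblock {\em Biometrika}, 58:83--90, 1971.

\bibitem{han}
Yanjun Han and Jonathan Niles-Weed.
\newblock Approximate independence of permutation mixtures.
\newblock arXiv:2408.09341, 2024.

\bibitem{pinelis}
Iosif Pinelis.
\newblock Optimum bounds for the distributions of martingales in Banach spaces.
\newblock {\em Annals of Probability}, 22:1679--1706, 1994.

\bibitem{brascamp}
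Herm Jan Brascamp and Elliott H. Lieb.
\newblock On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation.
\newblock {\em Journal of Functional Analysis}, 22:366--389, 1976.

\bibitem{dym}
Harry Dym and Henry P. McKean.
\newblock {\em Gaussian Processes, Function Theory, and the Inverse Spectral Problem}.
\newblock Academic Press, New York, 1976.

\end{thebibliography}

\end{document}
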